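\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Vehicle Scheduling Near Capacity:\\ An Inverse-Square Law for Speed Control on Simple Routes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Vehicle Scheduling Problem (VSP), vehicles follow given routes within speed limits and must be separated in time at every intersection. We determine, up to constant factors, how much capacity the speed limits can cost. Assume that no route repeats an intersection, that there is one common separation time, and that every link travel time can be varied by $\sigma\ge1$ separation times. We prove that the worst-case fraction of capacity lost is $\Theta(1/\sigma^2)$, with constants independent of the network and of the route lengths. Schedules that lose $O(1/\sigma^2)$ can be computed in pseudo-polynomial time. We also prove matching hardness. For every fixed $\sigma\ge1$, it is NP-hard to distinguish instances that run at full capacity without any speed control from instances on which every schedule loses $\Omega(1/\sigma^2)$. For large $\sigma$ and soft deadlines, the same threshold governs the number of tardy vehicles. Up to an additive term depending on $\sigma$ and the longest allowed trip time, stretching the deadlines by a factor $1+\Theta(1/\sigma^2)$ is sufficient to match the optimum in pseudo-polynomial time, and is necessary unless $\mathrm{P}=\mathrm{NP}$.
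\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{peed} control is the only way for a vehicle on a fixed route to avoid a conflict once it has departed. Gharibi, Waslander and Boutaba \cite{GWB} introduced the Vehicle Scheduling Problem (VSP) to study this situation, with dense traffic of Unmanned Aerial Vehicles (UAVs) in mind. The distinguishing feature of their model is that each link travel time is chosen from an interval. They proved NP-hardness, gave an integer program, and tested a heuristic for the number of tardy vehicles when the minimum speed is zero. Positive minimum speeds, dynamic requests and joint routing were left for future work.

These topics lead to a common question. An intersection admits one vehicle per separation time. If vehicles may hover indefinitely, the busiest intersection can be kept full in the long run \cite{BG}. If speeds are fixed, the usable fraction of its capacity can be arbitrarily small \cite{BMMS}. How fast is full capacity approached as the speed range widens, and how much of it can an efficient algorithm reach?

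We begin with job shop scheduling, where the nearest model has minimum and maximum time lags between operations \cite{CLT}. Without maximum lags, schedules that are asymptotically optimal under heavy load follow from vector summation \cite{Sev} or from fluid relaxations \cite{BG}. Those methods allow waits that grow with the instance, which a positive minimum speed forbids. Discrepancy theory has also been applied to flow time scheduling \cite{BRS}.

Packet routing provides the closest earlier results. For edge-simple paths with congestion $C$ and length at most $D$, Leighton, Maggs and Rao \cite{LMR} obtained schedules of length $O(C+D)$ with constant waiting per hop; see also \cite{PW,Rot}. Such schedules use a constant fraction of the capacity. When $C\gg D$, Scheideler \cite[Ch.~6]{Sch} obtained length $(1+o(1))C$ with buffers of size $O(C/D)$. Andrews et al.\ \cite{AFHLZ} scheduled steady sessions at any fixed load below one with constant queues, the constants depending on the load. At the other extreme, routing without waiting is hard to approximate, by a reduction from graph coloring \cite{BMMS}. None of these works determines how much waiting per hop a given load requires.

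In urban air mobility, throughput bounds are known under landing constraints \cite{WNC} and for takeoff policies \cite{PSI}. In railway timetabling, interval travel times are standard in periodic event scheduling \cite{SU}. We know of no worst-case relation between speed range and capacity in either area.

\subsection{Our contribution}
Throughout, no route repeats a vertex, and all separations are equal to one time unit. An instance has \emph{slack} $\sigma$ if every interval of allowed link times has length at least $\sigma$. We prove the following.
\begin{itemize}
\item \emph{Capacity.} For $\sigma\ge1$, the worst-case loss of capacity is $\Theta(\sigma^{-2})$ (Theorem~\ref{thm:law}). The lower bound applies to all schedules. For large $\sigma$, the upper bound is attained by periodic ones.
\item \emph{Hardness.} For every fixed $\sigma\ge1$, it is NP-hard to tell zero loss from loss $\Omega(\sigma^{-2})$ (Theorem~\ref{thm:hard}). Thus, unless $\mathrm P=\mathrm{NP}$, counting the vehicles at the busiest intersection estimates throughput as well as any polynomial-time method, up to a constant factor in the worst-case error.
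\item \emph{Tardy vehicles.} For large $\sigma$, soft deadlines and bounded trip times, the deadline stretch that an efficient algorithm needs to match the optimal number of tardy vehicles is asymptotically $1+\Theta(\sigma^{-2})$, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:tardy}).
\item \emph{General demand.} Any plan of departure windows with load at most $1-\eta$ can be made conflict-free by changing each link time by $O(\eta^{-1/2})$ (Theorem~\ref{thm:alg}). For bounded windows and link times this can be done online, given advance notice that does not depend on the route lengths or the size of the network (Theorem~\ref{thm:online}).
\end{itemize}
For comparison, a single intersection with Poisson arrivals at load $1-\eta$ already has mean wait $(1-\eta)/(2\eta)$.

Our algorithm follows Rothvo\ss\ \cite{Rot} in fixing a hierarchy of random delays one level at a time while tracking conditional expectations. In place of the Local Lemma it uses the recent proof of the Koml\'os conjecture by Guo, Fang and Lu \cite{GFL1,GFL2}. Our reduction uses the traffic itself to bind flexible vehicles into nearly rigid trains. Its amplification of an imbalance by a dense sign matrix is in the spirit of Charikar, Newman and Nikolov \cite{CNN}.

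\section{Problem Definition}
Informally, the capacity of an instance is the fraction of time for which its busiest intersection can be kept in use when the demand is repeated many times. We now make this precise, in the notation of \cite{GWB}.

\begin{definition}[VSP with slack $\sigma$]
There are $n$ vehicles. Vehicle $j$ has a route $W_j=(W_j^1,\dots,W_j^{q_j})$ of distinct vertices, a request time $\rho_j\ge0$, and link time bounds with $\tau_{min,j}^i\ge0$ and $\tau_{max,j}^i-\tau_{min,j}^i\ge\sigma$. A pair $(j,i)$ is a \emph{passage} at the vertex $W_j^i$. A \emph{schedule} gives every passage a time stamp $t_j^i$ such that
\begin{align}
&t_j^1\ge\rho_j,\qquad \tau_{min,j}^i\le t_j^{i+1}-t_j^i\le\tau_{max,j}^i,\label{eq:speed}\\
&|t_j^i-t_{j'}^{i'}|\ge1\quad\text{for distinct passages at the same vertex.}\label{eq:sep}
\end{align}
Its \emph{makespan} is the largest stamp. If soft deadlines $d_j$ are given, vehicle $j$ is \emph{tardy} when $t_j^{q_j}>d_j$. There are no hard deadlines.
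\end{definition}

\begin{definition}[Capacity]
The \emph{congestion} $C$ of an instance $J$ is the largest number of passages at one vertex. Let $\OPT_k$ be the minimum makespan for $k$ copies of every vehicle, all requested at time $0$. Put
\[
\kappa(J)=\lim_{k\to\infty}\frac{kC}{\OPT_k},\qquad
\kappa(\sigma)=\inf\{\kappa(J):J\text{ has slack }\sigma\}.
\]
\end{definition}
The limit exists because $\OPT_k+1$ is subadditive, and $\kappa(J)\le1$ because $\OPT_k\ge kC-1$. The copies may be ordered and grouped in any way.

All input numbers are rational. \emph{Pseudo-polynomial} means polynomial in the input size and in the magnitudes of the finite input times. Constants in $O(\cdot)$ are absolute, and $|\cdot|_2$ is the Euclidean norm.

\section{NP-hardness proof}
We reduce from the following problem.

\begin{definition}[GAP 3-COLORING]
Given a $5$-regular graph, decide whether it is $3$-colorable or whether every $3$-coloring leaves at least a fraction $2\gamma$ of its edges monochromatic.
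\end{definition}
This problem is NP-hard for some constant $\gamma>0$ \cite{FHKS}. We may assume $\gamma\le1/10$, so that $K_6$ is an instance of the second kind.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ with the following property. For every rational $\sigma\ge1$ there is $A=A(\sigma)$ such that it is NP-hard to distinguish these two kinds of instances with slack $\sigma$:
\begin{enumerate}
\item[(i)] $\OPT_k\le kC+A$ for all $k$, even if every vehicle always travels at its top speed;
\item[(ii)] $\OPT_k>(1+c/\sigma^2)\,kC$ for all $k\ge A$.
\end{enumerate}
The instances have an acyclic network and routes of $O(\sigma^2)$ vertices. Their congestion and all allowed trip times are at most $A$. Instances of both kinds exist.
\end{theorem}

The idea is as follows. Suppose that a dense convoy passes two nearly saturated vertices. Its gaps can move only a little between them, so the remaining traffic must have nearly the same time profile at both. Many such comparisons force $\Theta(\sigma^3)$ vehicles to move as one train. Two trains cannot use a crossing at the same time, and this encodes coloring.

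We may assume that $\sigma$ is an integer. Otherwise we use the construction for $\lceil\sigma\rceil\le2\sigma$, and divide $c$ by four.

\subsection{Test vectors}
We need a balanced form of the standard embedding of $\ell_2$ into $\ell_1$ \cite{FLM}.

\begin{lemma}\label{lem:tests}
There is an integer $K_0$ such that for every even $N\ge2$ there are $M=K_0N$ vectors $h_1,\dots,h_M\in\{-1,1\}^N$, each with coordinate sum zero, satisfying
\[
\tfrac18|y-\bar y\one|_2\le\frac1M\sum_{i=1}^M|\langle h_i,y\rangle|\le2|y|_2
\]
for all $y\in\mathbb R^N$. Here $\bar y$ is the mean of the coordinates of $y$.
\end{lemma}
\begin{proof}
It suffices to treat unit vectors $y\perp\one$. Draw $h$ by taking a uniformly random perfect matching of the coordinates and giving each pair opposite random signs. Let $Z=\langle h,y\rangle$. Distinct coordinates of $h$ have correlation $-1/(N-1)$, so $\mathbb EZ^2=N/(N-1)\in[1,2]$. Given the matching, $Z$ is a sum with independent signs and variance at most $2$. Hence $\mathbb EZ^4\le12$ and $\Pr[|Z|>x]\le2e^{-x^2/4}$. H\"older's inequality gives $12^{-1/2}\le\mathbb E|Z|\le\sqrt2$.

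By the subgaussian Hoeffding inequality, the mean of $M$ independent copies of $|Z|$ is within $1/10$ of $\mathbb E|Z|$ except with probability $2e^{-\Omega(M)}$. For large $K_0$, some choice of $h_1,\dots,h_M$ achieves this on a whole $1/40$-net of the unit sphere of $\one^\perp$, which needs at most $81^N$ points. The seminorm in the statement is then at most $(\sqrt2+1/10)/(1-1/40)<2$ on the sphere, and at least $12^{-1/2}-1/10-2/40>1/8$.
\end{proof}

\subsection{Construction}
Let $\Gamma$ be the Cartesian product of the given graph with a triangle. We call its vertices \emph{nodes} and write $|\Gamma|$ for their number. The graph $\Gamma$ is $7$-regular. If the given graph is $3$-colorable, so is $\Gamma$, by adding the colors of the two factors modulo $3$.

An independent set of size $a$ in $\Gamma$ properly colors $a$ of the $n_0=|\Gamma|/3$ original vertices. Any extension of this coloring has at most $5(n_0-a)$ monochromatic edges out of $5n_0/2$. So in the second case of GAP 3-COLORING,
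\begin{equation}\label{eq:indep}
\text{every independent set of $\Gamma$ has at most $(1-\gamma)|\Gamma|/3$ nodes.}
\end{equation}

Let $Q=\lceil8/\gamma\rceil$, and let $b\ge Q$ be a sufficiently large even absolute constant. Put
\[
N=b^3\sigma^2,\quad T=b^2\sigma N,\quad \Lambda=QT,\quad p=\Lambda/N=Qb^2\sigma,\quad C=3\Lambda,\quad \delta=\frac{\sigma}{C}=\frac1{3Qb^5\sigma^2}.
\]
Take $h_1,\dots,h_M$ from Lemma~\ref{lem:tests}. For large $b$,
\begin{equation}\label{eq:drift}
(M+7)\sigma/T\le(K_0+7)/b^2\le1 .
\end{equation}

Each node $v$ has a \emph{train} of $\Lambda$ vehicles, numbered $r=0,\dots,\Lambda-1$ and divided into $p$ \emph{platoons} of $N$ vehicles. We identify the members of each platoon with the coordinates of $\mathbb R^N$. The network has three kinds of vertices, each with a depth.
\begin{itemize}
\item Platoon $g\in\{1,\dots,p\}$ of each train has its own \emph{spine vertex}, of depth $g$.
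\item For $1\le i\le M$, each platoon has its own \emph{test vertices} $u_i^+$ and $u_i^-$, of depths $p+2i-1$ and $p+2i$.
\item Each edge $e$ of $\Gamma$ has a \emph{crossing}, of depth $p+2M+\chi'(e)$. Here $\chi'$ is a greedy proper edge coloring with colors $1,\dots,13$.
\end{itemize}
A train vehicle starts at the spine vertex of its platoon. For $i=1,\dots,M$ it visits $u_i^+$ or $u_i^-$, according to its sign in $h_i$. It then visits the crossings of the seven edges at its node, in order of depth.

We also add \emph{convoys}. For each node, $C-N$ vehicles visit its $p$ spine vertices in order. For each pair of test vertices, $C-N/2$ vehicles have the route $(u_i^+,u_i^-)$. Every spine or test vertex now has exactly $C$ passages, and every crossing has $2\Lambda<C$.

Each passage has an \emph{offset}. Convoy vehicles have offset $0$. The train vehicles at a spine or test vertex have offsets $0,1,2,\dots$ in a fixed order. At a crossing, train vehicle number $r$ has offset $r$. The \emph{reference time} of a passage at $u$ is $2C\cdot\mathrm{depth}(u)$ plus its offset. On each link of a route, let $\tau_{min}$ be the difference of the two reference times, which is positive, and let $\tau_{max}=\tau_{min}+\sigma$.

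For fixed $\sigma$ this takes polynomial time, and the instance has the structural properties listed in Theorem~\ref{thm:hard}.

Given a schedule, define the \emph{local time} of a passage at $u$ as its stamp minus $2C\cdot\mathrm{depth}(u)$. Its \emph{phase} is its local time minus its offset. The link constraints say that the phase of a vehicle increases by a number in $[0,\sigma]$ on every link. The separation constraints say that local times at a vertex are at least $1$ apart.

\subsection{The colorable case}
Let $\chi$ be a proper coloring of $\Gamma$ with colors $0,1,2$. In copy $m\in\{0,\dots,k-1\}$, give every train vehicle of $v$ the constant phase $mC+\chi(v)\Lambda$. Give the convoy vehicles that belong to $v$ this phase plus $N,\dots,C-1$ in the spine convoy, and plus $N/2,\dots,C-1$ in each test convoy.

At a spine or test vertex, the local times are $kC$ consecutive integers. At a crossing they are also distinct integers, because the two trains use disjoint thirds of the residues modulo $C$. All stamps are nonnegative, and all link times equal $\tau_{min}$. The makespan exceeds $kC$ by an amount bounded in terms of $\sigma$. This proves (i).

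\subsection{Trains are nearly rigid}
Now consider any schedule for $k$ copies with makespan at most $(1+\delta)kC$. If $k$ is large enough in terms of $\sigma$, one interval $I$ of length $(1+2\delta)kC$ contains every point within distance $C$ of a local time or a phase.

Let $\varphi(t)=\max(0,1-|t|/T)$. We use four elementary properties of this function:
\begin{gather}
\int\varphi=T,\qquad\int|\varphi(t)-\varphi(t-x)|\,dt\le2|x|,\qquad\sum_{m\in\mathbb Z}\varphi(t-m)=T,\notag\\
\sum_{x\in S}\varphi(t-x)\le2\sum_{m\ge0}\varphi(m)=T+1\quad\text{if the points of $S$ are at least $1$ apart.}\label{eq:tent}
\end{gather}
For a function $f$, put $\|f\|=\frac1{kT}\int|f|$. The \emph{profile} of a train vehicle at a vertex is the function $\sum_x\varphi(t-x)$, where $x$ runs over the phases of its $k$ copies there. Every profile has norm $1$. Moving each of its $k$ phases by at most $y$ changes it by at most $2y/T$ in norm.

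For a spine or test vertex $u$, let $F_u$ be the sum of the profiles of the train vehicles at $u$.

\begin{lemma}\label{lem:convoy}
If $u$ and $u'$ are $l\ge1$ links apart on the route of a convoy, then $\|F_u-F_{u'}\|\le24Ql\sigma+4b\sigma$.
\end{lemma}
\begin{proof}
Let $S_u(t)=\sum_x\varphi(t-x)$, where $x$ runs over all $kC$ local times at $u$. By \eqref{eq:tent}, $0\le S_u\le(T+1)\one_I$. Since $\int S_u=kCT$ and $C=3QT$,
\[
\|(T+1)\one_I-S_u\|=3Q\bigl(1+2\delta(T+1)\bigr)\le9Q\sigma .
\]
The same holds at $u'$, so $\|S_u-S_{u'}\|\le18Q\sigma$. The contributions of the convoy to $S_u$ and $S_{u'}$ differ by at most $C\cdot2l\sigma/T=6Ql\sigma$ in norm. At either vertex there are at most $N$ train vehicles, with offsets below $N$. Replacing their local times by their phases therefore costs at most $2N^2/T=2b\sigma$ per vertex. Adding these bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:rigid}
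There is $\varepsilon=O(b^{-1/2})$ such that every train has a vehicle whose profile $X^*$ at its spine vertex satisfies
\[
\frac1\Lambda\sum_{r=0}^{\Lambda-1}\|X_r^e-X^*\|\le\varepsilon
\]
for each crossing $e$ of the train. Here $X_r^e$ is the profile of vehicle $r$ at $e$.
\end{lemma}
\begin{proof}
First fix a platoon. Let $X^0(t)\in\mathbb R^N$ list the profiles of its members at the spine vertex. Let $X^i(t)$ list their profiles at their $i$th test vertices. Let $\bar X(t)$ be the mean of the coordinates of $X^0(t)$, and put
\[
\Psi=\bigl\|\,|X^0-\bar X\one|_2\,\bigr\| .
\]
Since $\|\bar X\|=1$, we have $\bigl\|\,|X^0|_2\,\bigr\|\le\Psi+\sqrt N$. Also $\langle h_i,X^i\rangle=F_{u_i^+}-F_{u_i^-}$, so Lemma~\ref{lem:convoy} gives
\begin{equation}\label{eq:test}
\|\langle h_i,X^i\rangle\|\le28b\sigma .
\end{equation}

Consider one copy of a vehicle, with initial phase $x$. By \eqref{eq:drift}, its phase stays in $[x,x+T]$. So it contributes to the profiles at $t$ only if $|t-x|\le2T$, and in that case $\sum_{m=-2}^2\varphi(t+mT-x)=1$. Along one link its contribution changes by at most $\sigma/T$. Hence, coordinate by coordinate,
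\[
|X^l(t)-X^{l-1}(t)|\le\frac\sigma T\sum_{m=-2}^2X^0(t+mT).
\]
Taking Euclidean norms and integrating gives
\begin{equation}\label{eq:step}
\bigl\|\,|X^l-X^{l-1}|_2\,\bigr\|\le\frac{5\sigma}T(\Psi+\sqrt N).
\end{equation}

For every $i$ we have
\[
|\langle h_i,X^0\rangle|\le|\langle h_i,X^i\rangle|+\sum_{l=1}^M|\langle h_i,X^l-X^{l-1}\rangle| .
\]
Average over $i$, apply both sides of Lemma~\ref{lem:tests} at each time $t$, and integrate. With \eqref{eq:test} and \eqref{eq:step} this gives
\[
\frac\Psi8\le28b\sigma+\frac{10M\sigma}T(\Psi+\sqrt N)=28b\sigma+\frac{10K_0}{b^2}(\Psi+\sqrt N).
\]
Take $b$ so large that $10K_0/b^2\le1/16$. Since $\sqrt N=b^{3/2}\sigma$, we get $\Psi/\sqrt N=O(b^{-1/2})$. By Cauchy--Schwarz, the average of $\|X_r^0-\bar X\|$ over the platoon is at most $\Psi/\sqrt N$.

Next let $\bar X_g$ be the function $\bar X$ of platoon $g$. At the spine vertex $u$ of that platoon, $F_u=N\bar X_g$. Lemma~\ref{lem:convoy} for the spine convoy gives
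\[
\|\bar X_g-\bar X_1\|\le\frac{24Qp\sigma+4b\sigma}N=O(1/b).
\]
So the average of $\|X_r^0-\bar X_1\|$ over the whole train is $O(b^{-1/2})$. Let $X^*$ be a profile $X_r^0$ that is closest to $\bar X_1$. Finally, $\|X_r^e-X_r^0\|=O(b^{-2})$ by \eqref{eq:drift}. The triangle inequality completes the proof.
\end{proof}

\subsection{The non-colorable case}
Assume \eqref{eq:indep}. We show that the schedule of the previous subsection cannot exist. For a node $v$ and an edge $e$ at $v$, use the profiles of the train of $v$ to define
\[
Y_{v,e}(t)=\frac1T\sum_{r=0}^{\Lambda-1}X_r^e(t-r),\qquad
Y_v^*(t)=\frac1T\sum_{r=0}^{\Lambda-1}X^*(t-r).
\]
For $e=vv'$ put $R_e=|Y_v^*-Y_{v,e}|+|Y_{v'}^*-Y_{v',e}|$. Lemma~\ref{lem:rigid} gives $\int R_e\le2\varepsilon k\Lambda$. At a crossing, the local time of vehicle $r$ is its phase plus $r$. So \eqref{eq:tent} gives $Y_{v,e}+Y_{v',e}\le1+1/T\le3/2$.

Let $\nu_v(t)$ count the $k$ phases $x$ defining $X^*$ for which $t-x\in[T,\Lambda-T]$. Each counted phase contributes exactly $1$ to $Y_v^*(t)$. Hence $\nu_v\le Y_v^*$, and
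\[
\nu_v+\nu_{v'}\le\tfrac32+R_e .
\]
Call $e$ \emph{bad} at time $t$ if $\nu_v(t)+\nu_{v'}(t)\ge2$. In that case $\nu_v(t)+\nu_{v'}(t)\le4R_e(t)$. The nodes that have $\nu_v(t)\ge1$ and lie on no bad edge form an independent set, and each of them has $\nu_v(t)=1$. By \eqref{eq:indep},
\[
\sum_v\nu_v(t)\le(1-\gamma)\frac{|\Gamma|}3+4\sum_eR_e(t).
\]
Integrate over $I$ and divide by $k\Lambda|\Gamma|$. Since $\int_I\nu_v=k(\Lambda-2T)$ and $\Gamma$ has $7|\Gamma|/2$ edges,
\[
1-\frac\gamma4\le1-\frac2Q\le(1-\gamma)(1+2\delta)+28\varepsilon .
\]
Both $\delta$ and $\varepsilon$ tend to zero as $b$ grows, uniformly in $\sigma$. So this is false for a large absolute constant $b$, which proves (ii). The input graphs $K_{5,5}$ and $K_6$ give instances of the two kinds. Theorem~\ref{thm:hard} is proved.\hfill$\square$

\section{Scheduling algorithms}
The input to our algorithm is a plan that respects the capacities only on average.

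\begin{definition}[Plan and load]
A \emph{plan} gives each vehicle $j$ nominal times $a_j^1\le\dots\le a_j^{q_j}$ and a window length $w_j>0$. Its \emph{load} at vertex $v$ and time $t$ is the sum of $1/w_j$ over the passages $(j,i)$ at $v$ with $a_j^i\le t<a_j^i+w_j$.
\end{definition}

\begin{theorem}\label{thm:alg}
There is an absolute constant $K\ge1$ with the following property. Let $0<\eta<1$ and $\Delta=K/\sqrt\eta$. For every plan with load at most $1-\eta$ everywhere, there are stamps that satisfy \eqref{eq:sep} and
\begin{equation}\label{eq:goal}
a_j^i\le t_j^i\le a_j^i+w_j+\Delta,\qquad
\bigl|(t_j^{i+1}-t_j^i)-(a_j^{i+1}-a_j^i)\bigr|\le\Delta .
\end{equation}
If $P\ge\max_jw_j$ and the plan repeated with period $P$ still has load at most $1-\eta$, the stamps can be chosen so that their repetition with period $P$ satisfies \eqref{eq:sep}. In both cases they can be computed in pseudo-polynomial time.
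\end{theorem}

We prove the periodic statement. The other follows by taking $P$ so large that the repetitions of the plan do not overlap. The algorithm has three steps. It gives each vehicle a slowly varying random delay, removes the randomness one scale at a time, and then serves each vertex in order of arrival.

\subsection{Two tools}
We use the following theorem of Guo, Fang and Lu \cite{GFL1}; see also \cite{KL}. \emph{There is an absolute constant $K_1$ such that any finitely many vectors of Euclidean norm at most $1$ have a signed sum with all coordinates in $[-K_1,K_1]$.} With $K_1=8272$, the signs can be found with polynomially many arithmetic operations \cite[Thm.~1.1]{GFL2}. Polynomial bit complexity for rational input is due to Li; see \cite[Sec.~1.2]{GFL2}.

The first lemma follows from this theorem by the halving method of \cite{LSV}.

\begin{lemma}\label{lem:select}
Let $U_1,\dots,U_r$ be continuous maps from compact intervals to $\mathbb R^d$. Suppose that each has mean zero and satisfies $|U_i|_2\le\beta$. Then there are points $\xi_i$ such that every coordinate of $\sum_iU_i(\xi_i)$ has absolute value at most $2K_1\beta+1$.
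\end{lemma}
\begin{proof}
Replace each interval by a list of $2^H$ equally spaced points. For large $H$, the sum over $i$ of the list averages of $U_i$ is at most $1$ in absolute value in every coordinate.

While the lists have size $2^h>1$, split each into pairs $\{\xi,\xi'\}$ and keep one point from each pair. The sum of the list averages changes by $2^{-h}\sum\pm(U_i(\xi)-U_i(\xi'))$, summed over all pairs in all lists. The signs are ours to choose, so we can make the change at most $2^{1-h}K_1\beta$ in every coordinate. Summing over $h\ge1$ proves the lemma.
\end{proof}

The second lemma lets us control all time intervals at once. It is a discrete form of the Faber--Schauder description of H\"older functions \cite{Cie}. Let $T_0>0$ and $T=2^\ell T_0$, and call $T_0\mathbb Z$ the \emph{grid}. For a function $f$ and a grid point $t$, define $\hat f(t)=f(t)$ if $t\in T\mathbb Z$. Otherwise $t$ is an odd multiple of $\lambda=2^{-h}T$ for a unique $h\in\{1,\dots,\ell\}$, and we define
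\[
\hat f(t)=(3/2)^h\bigl(f(t+\lambda)-2f(t)+f(t-\lambda)\bigr).
\]
Put $\alpha=\log_2(3/2)$, and note that $\alpha>1/2$.

\begin{lemma}\label{lem:holder}
(a) Let $f$ be absolutely continuous and vanish outside an interval of length $7T$. If $|f|\le1$ and $f'$ has total variation at most $16/T$, then $\sum_t|\hat f(t)|\le56$.

(b) If $|\hat E|\le\beta$ on the grid, then $|E(t)-E(t')|\le12\beta\min(1,|t-t'|/T)^\alpha$ for all grid points $t,t'$.
\end{lemma}
\begin{proof}
(a) The multiples of $T$ contribute at most $8$. The second difference at $t$ with step $\lambda$ is at most $\lambda$ times the variation of $f'$ on $(t-\lambda,t+\lambda)$. For fixed $h$ these intervals are disjoint. So the other points contribute at most $16\sum_{h\ge1}(3/4)^h=48$.

(b) Let $m_h$ be the supremum of the absolute increments of $E$ between consecutive multiples of $2^{-h}T$. Then $m_0\le2\beta$ and
\[
m_h\le\tfrac12m_{h-1}+\tfrac12\beta(2/3)^h .
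\]
By induction, $m_h\le2\beta(2/3)^h=2\beta\,2^{-\alpha h}$. Hence $|E|\le\beta+\sum_{h\ge1}m_h\le5\beta$ on the grid, which settles the case $|t-t'|\ge T$. A shorter grid interval is a union of such dyadic intervals, with at most two of each length. Summing the geometric series gives the claim.
\end{proof}

\subsection{Random delays}
The load condition gives $1<w_j\le P$. Let $T_0\in(1/2,1]$ be $P$ divided by a power of two, and let $T_\ell=2^\ell T_0$. Let $\ell_j$ be the least $\ell$ with $T_\ell\ge w_j$. Then $P$ is a multiple of $T_{\ell_j}$.

Let $z\ge1$ be a power of two, to be chosen later, and put
\[
\ell^*=3\log_2z,\qquad L=T_{\ell^*}\in(z^3/2,z^3],\qquad
B_\ell=\bigl\lceil(1+|\ell-\ell^*|)^2\,T_\ell/z\bigr\rceil .
\]
At level $\ell$, a vehicle will shift by about $T_\ell$ over about $B_\ell$ links.

Take independent random variables $\xi_{j,\ell,k}$. They are uniform on $[0,T_\ell]$ for $\ell<\ell_j$, and uniform on $[0,2w_j]$ for $\ell=\ell_j$. Let $\psi(x)=\min(1,\max(0,2-2|x|))$, and define
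\begin{equation}\label{eq:target}
\theta_j(i)=\sum_{\ell=0}^{\ell_j}\sum_{k\in\mathbb Z}\psi\Bigl(\frac i{B_\ell}-k\Bigr)\xi_{j,\ell,k},\qquad
x_j^i=a_j^i+\operatorname{dist}\bigl(\theta_j(i),\,2w_j\mathbb Z\bigr).
\end{equation}
We call $x_j^i$ the \emph{target} of the passage. A variable \emph{affects} a passage if its coefficient in \eqref{eq:target} is nonzero. We discard variables that affect none.

A variable of level $\ell$ affects at most $2B_\ell$ consecutive passages of one vehicle. At each level $\ell\le\ell_j$, a passage of vehicle $j$ is affected by at most one variable with even $k$ and at most one with odd $k$. One of these has coefficient exactly $1$.

By the last property at level $\ell_j$, the number $\theta_j(i)$ is uniform modulo $2w_j$. So $x_j^i$ is uniform on $[a_j^i,a_j^i+w_j]$. Moreover, $\psi$ is $2$-Lipschitz and the distance function is $1$-Lipschitz. Hence every outcome satisfies
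\begin{equation}\label{eq:slope}
\bigl|(x_j^{i+1}-x_j^i)-(a_j^{i+1}-a_j^i)\bigr|\le\sum_\ell\frac{8T_\ell}{B_\ell}\le\sum_\ell\frac{8z}{(1+|\ell-\ell^*|)^2}\le24z .
\end{equation}

For a passage $e$, let $y_e=x_e+\zeta_e$, where $\zeta_e$ is an independent uniform variable on $[0,T_0]$. The variables $\zeta_e$ serve only for smoothing and are never fixed. For a vertex $v$ and an interval $I=(t,t']$ with grid endpoints, let $\mu_v(I)$ be the expected number of points $y_e+mP$ in $I$. Here $e$ runs over the passages at $v$ and $m$ over $\mathbb Z$, and the expectation is over the variables not yet fixed. Initially $\mu_v(I)\le(1-\eta)|I|$, by the load condition.

\subsection{Removing the randomness}
We fix the variables $\xi_{j,\ell,k}$ from the highest level down. Each level has two \emph{stages}, one for even $k$ and one for odd $k$.

\begin{lemma}\label{lem:stage}
The variables of a stage at level $\ell$ can be fixed so that every $\mu_v(I)$ changes by
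$O\bigl(\sqrt{B_\ell}\,\min(1,|I|/T_\ell)^\alpha\bigr)$.
\end{lemma}
\begin{proof}
Put $T=T_\ell$, and regard the variables of earlier stages as constants. If a variable $\xi$ of this stage affects the passage $e$, let
\[
f_{e,\xi}(t)=\Pr[y_e\le t\mid\xi]-\Pr[y_e\le t].
\]
This is continuous in $\xi$ and has mean zero over $\xi$. We check that it satisfies Lemma~\ref{lem:holder}(a) for every value of $\xi$.

Clearly $|f_{e,\xi}|\le1$. The unfixed variables contribute to $\theta_j(i)$ a number between $0$ and $4T+2(T/2+T/4+\cdots)=6T$. So $y_e$ is confined to an interval of length $7T$, outside which $f_{e,\xi}$ vanishes.

It remains to show that both laws of $y_e$ have densities of total variation at most $8/T$. For $\ell=0$, this follows from the summand $\zeta_e$. For $\ell\ge1$, some variable of level $\ell-1$ affects $e$ with coefficient $1$. Condition on all other variables. Then $\theta_j(i)$ is uniform on an interval of length $T/2<w_j$, on which the distance function in \eqref{eq:target} changes direction at most once. So the density of $y_e$ is $2/T$ times a sum of at most two indicator functions of intervals. Its variation is at most $8/T$, and averaging over the other variables preserves this bound.

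Define a vector $U(\xi)$ with one coordinate for each vertex $v$ and each grid point $t$ modulo $P$. This coordinate is $\sum_m\hat f_{e,\xi}(t+mP)$ if $\xi$ affects a passage $e$ at $v$, and is zero otherwise. Each affected passage contributes a block of $\ell_1$-norm at most $56$. The blocks are disjoint because a route does not repeat a vertex. Hence $|U(\xi)|_2\le56\sqrt{2B_\ell}$.

Apply Lemma~\ref{lem:select} to these maps, one for each variable of the stage. For the chosen values, let $E_v(t)=\sum_{e}\sum_mf_{e,\xi}(t+mP)$, where $e$ runs over the passages at $v$ affected in this stage. Each such passage is affected by exactly one variable of the stage. So $\mu_v((t,t'])$ changes by exactly $E_v(t')-E_v(t)$. Since $P$ is a multiple of $T$, the numbers $\hat E_v(t)$ are coordinates of $\sum U(\xi)$, and are therefore $O(\sqrt{B_\ell})$. Lemma~\ref{lem:holder}(b) completes the proof.
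\end{proof}

We now sum over the stages. From the definitions,
\[
\sqrt{B_\ell}\le1+z\,(1+|\ell-\ell^*|)\,2^{(\ell-\ell^*)/2}.
\]
For $|I|\le L$, the total change of $\mu_v(I)$ is thus at most a constant times
\begin{equation}\label{eq:sum}
\sum_{\ell\ge0}\Bigl(1+z\,(1+|\ell-\ell^*|)\,2^{(\ell-\ell^*)/2}\Bigr)\min\bigl(1,2^{-\alpha(\ell-\ell^*)}\bigr)=O(\ell^*+z)=O(z).
\end{equation}
The series converges above $\ell^*$ because $\alpha>1/2$. Write the resulting bound as $K_2z$, where $K_2\ge1$ does not depend on $z$.

An arbitrary grid interval $I$ splits into at most $1+|I|/L$ grid intervals of length at most $L$. So after the last stage,
\[
\mu_v(I)\le(1-\eta)|I|+K_2z+2K_2|I|/z^2 .
\]
Choose $z$ to be the least power of two with $z^2\ge2K_2/\eta$. Then $z=O(\eta^{-1/2})$ and
\begin{equation}\label{eq:final}
\mu_v(I)\le|I|+K_2z .
\end{equation}

\subsection{Resolving the remaining conflicts}
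The targets are now fixed. We serve each vertex in order of its targets, much as the PROXIMITY rule of \cite{GWB} serves vehicles in order of arrival. List the targets at $v$ and their repetitions in a periodic order $\dots\le x_0\le x_1\le\cdots$, and put
\[
t_r=\sup_{m\le r}\,(x_m+r-m).
\]
For $m\le r$, the points $y_m,\dots,y_r$ surely lie in $[x_m,x_r+1]$. This is contained in a grid interval of length at most $x_r-x_m+3$. By \eqref{eq:final},
\[
r-m+1\le x_r-x_m+3+K_2z .
\]
Hence $x_r\le t_r\le x_r+K_2z+2$. Also $t_{r+1}\ge t_r+1$, and the stamps are periodic.

These waits do not accumulate along a route, because each stamp is computed from the targets alone. With \eqref{eq:slope}, they give \eqref{eq:goal} for any $\Delta\ge(24+K_2)z+2$. This proves the existence statements of Theorem~\ref{thm:alg}.

\subsection{Complexity}
Let $w=\max_jw_j$. There are $O(\log2w)$ stages. In each, a passage touches $O(w)$ coordinates. Every $\theta_j(i)$ is a sum of at most $2\ell_j+2$ independent uniform variables. So the distribution functions in Lemma~\ref{lem:stage} are piecewise polynomial, with $O(w^2)$ pieces of degree $O(\log2w)$, and can be computed exactly.

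Because of $\zeta_e$, the value $f_{e,\xi}(t)$ is $2$-Lipschitz in $\xi$. Each coordinate of $U(\xi)$ is therefore $O(w)$-Lipschitz, and lists of polynomial size suffice in Lemma~\ref{lem:select}. The running time is polynomial in $w$ and the input size. This completes the proof of Theorem~\ref{thm:alg}.\hfill$\square$

\subsection{Dynamic requests}
The algorithm can be run with a rolling horizon.

\begin{theorem}\label{thm:online}
Consider plans with load at most $1-\eta$, windows at most $w$ and nominal link times at most $\tau$, where $\eta$, $w$ and $\tau$ are known. There is $H=O\bigl((1+\tau)w\log^32w\bigr)$ with the following property. If each vehicle $j$ is announced by time $a_j^1-H$, then stamps satisfying \eqref{eq:sep} and \eqref{eq:goal} with $\Delta=O(\eta^{-1/2})$ can be computed online. Each stamp $t_j^i$ is final by time $a_j^i-\tau$, and hence by the time the vehicle enters the link leading to $W_j^i$.
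\end{theorem}
\begin{proof}
Use the same construction with $T_0=1$ and without repetitions. Number the stages $1,\dots,R$, where $R=O(\log2w)$, and put $H_0=2\tau\max_\ell B_\ell+4w$. Since $T_\ell\le2w$ and $(1+|\ell-\ell^*|)^2=O(z\log^22w)$, we have $H_0=O((1+\tau)w\log^22w)$. Let $H=(R+1)H_0$.

The \emph{date} of a variable is the earliest nominal time of a passage that it affects. The nominal times of all these passages lie within $H_0$ of the date, and so do the grid points at which $U(\xi)$ can be nonzero. Batch $(r,m)$ consists of the variables of stage $r$ with dates in $[mH_0,(m+1)H_0)$. Apply Lemma~\ref{lem:select} to each batch separately. A coordinate is touched by at most three batches of a stage, so only the constant $K_2$ changes.

Process batch $(r,m)$ at time $(m+r-R-1)H_0$, taking smaller $r$ first in ties. Its vehicles have been announced by time $(m-R)H_0$. Its maps $U$ depend only on batches $(r',m')$ with $r'<r$ and $m'\le m+1$, and these have already been processed.

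Every variable is fixed at least $H_0$ before its date. So the target $x_e$ is known by time $a_e-H_0$. The stamp of $e$ depends only on targets $x_{e'}\le x_e$, and these have $a_{e'}\le a_e+w$. It is therefore known by time $a_e+w-H_0\le a_e-\tau$.
\end{proof}

\section{Capacity and tardy vehicles}
We now combine the two previous sections. Let $\sigma_0=4K$. For an instance with slack $\sigma\ge\sigma_0$, put $\eta=4K^2/\sigma^2\le1/4$, and take $\tau_{min}+\sigma/2$ as the nominal time of every link. Then $\Delta=\sigma/2$, so the stamps of Theorem~\ref{thm:alg} obey the speed limits in \eqref{eq:speed}.

\begin{theorem}\label{thm:law}
There are absolute constants $c_1,c_2>0$ such that for all $\sigma\ge1$,
\[
\frac{c_1}{\sigma^2}\le1-\kappa(\sigma)\le\frac{c_2}{\sigma^2}.
\]
For $\sigma\ge\sigma_0$, every instance with slack $\sigma$ and congestion $C$ has a periodic schedule that runs each vehicle once per period $(1+O(\sigma^{-2}))C$.
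\end{theorem}
\begin{proof}
The lower bound follows from an instance of kind (ii) in Theorem~\ref{thm:hard}, taken with slack $\lceil\sigma\rceil$. For $\sigma\ge\sigma_0$, put $a_j^1=\rho_j$ and $w_j=P=C/(1-\eta)$. In the repeated plan, every passage contributes exactly $1/P$ to the load at its vertex at all times. So Theorem~\ref{thm:alg} gives a schedule of period $P$. Running it for $k$ periods and letting $k\to\infty$ shows $\kappa(J)\ge1-\eta$. For $\sigma<\sigma_0$, the upper bound is trivial once $c_2\ge\sigma_0^2$.
\end{proof}

We turn to the main objective of \cite{GWB}. Let $\Theta=1+\max_j\sum_i\tau_{max,j}^i$. This is finite when the minimum speeds are positive. For $\sigma\ge1$, every route has at most $\Theta$ vertices.

\begin{theorem}\label{thm:tardy}
There are absolute constants $c_3,c_4>0$ such that the following holds for every fixed rational $\sigma\ge\sigma_0$. Consider instances with slack $\sigma$, finite $\Theta$, arbitrary request times and soft deadlines, and nonnegative vehicle weights. Let $U^*$ be the minimum total weight of tardy vehicles.
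\begin{enumerate}
\item[(a)] In pseudo-polynomial time one can find a schedule in which the vehicles $j$ that finish after $(1+c_3/\sigma^2)d_j+c_3\sigma^2\Theta$ have total weight at most $U^*$.
\item[(b)] Unless $\mathrm P=\mathrm{NP}$, this is impossible with $(1+c_4/\sigma^2)d_j+f(\sigma,\Theta)$, for any function $f$. This holds even for unit weights, requests at time $0$ and a common deadline.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $w=\sigma^2\Theta$, and call $[mw,(m+1)w)$ \emph{epoch} $m$. Introduce a variable $y_{j,m}\in[0,1]$ whenever $[\rho_j,d_j]$ meets epoch $m$. Maximize the weighted sum of these variables subject to
\[
\sum_my_{j,m}\le1\quad\text{for each }j,\qquad
\sum_{j:\,v\in W_j}y_{j,m}\le w+\Theta\quad\text{for each }v,m .
\]
Assigning each punctual vehicle of an optimal schedule to the epoch of its departure gives a feasible solution, by \eqref{eq:sep}.

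Round an optimal solution by the method of Beck and Fiala \cite{BF}. Suppose that $s>0$ variables are fractional. Preserve the sums of the first kind that contain at least two fractional variables; there are at most $s/2$. Preserve the sums of the second kind that contain more than $2\Theta$; there are fewer than $s/2$. Some nonzero direction in the fractional variables preserves all these sums. Follow it or its opposite, without decreasing the objective, until another variable becomes integral, and repeat.

A vehicle with a single fractional variable has all its other variables equal to zero. So the constraints of the first kind stay valid. Each sum of the second kind grows by at most $2\Theta$. In the end the unassigned vehicles have weight at most $U^*$, and each epoch has congestion at most $w+3\Theta$.

Put $w'=(w+3\Theta)/(1-\eta)$ and $w''=w'+\Theta=(1+O(\sigma^{-2}))w$. Give each vehicle of epoch $m$ the window length $w'$ and the nominal departure $(m+1)w''\ge\rho_j$. At every vertex, the windows of this epoch lie in $[(m+1)w'',(m+2)w'')$. So the load is at most $1-\eta$, and Theorem~\ref{thm:alg} applies. Since $mw\le d_j$, vehicle $j$ finishes by
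\[
(m+2)w''+\sigma/2\le(w''/w)\,d_j+2w''+\sigma/2 .
\]
The unassigned vehicles travel afterwards, one at a time.

(b) Take $k$ copies of an instance from Theorem~\ref{thm:hard}, with the common deadline $d=kC+A$, and put $c_4=c/2$. For fixed $\sigma$, the number $\Theta$ takes finitely many values on these instances. So there is a constant $k\ge A$ for which
\[
(1+c_4/\sigma^2)\,d+f(\sigma,\Theta)\le(1+c/\sigma^2)\,kC .
\]
In case (i), $U^*=0$, so the algorithm must return a schedule of makespan at most the left side. In case (ii), no such schedule exists. All times in the input are bounded by a constant, so the algorithm would distinguish the two cases in polynomial time.
\end{proof}

\section{Discussion and future work}
Theorem~\ref{thm:alg} also handles joint routing and scheduling for steady demand. Suppose that route $j$ carries traffic at rate $r_j>0$, and that the rates at each vertex sum to at most $1-\eta$. Give its $m$th vehicle the nominal departure $m/r_j$ and the window length $1/r_j$. The load is then at most $1-\eta$. Hence, with slack $\sigma\ge\sigma_0$, any multicommodity flow on simple routes that respects the vertex capacities can be realized over any finite horizon after scaling it by $1-O(\sigma^{-2})$. Each vehicle stays within $1/r_j+\sigma/2$ of its nominal times, however long its route is.

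Our hard instances have routes of about $\sigma^2$ vertices. It would be useful to know the exact loss for much shorter routes, and for shortest paths in a grid. We have made no attempt to optimize the constants, which are far too large for direct use. We do not know whether $\sigma^2(1-\kappa(\sigma))$ converges.

We assumed a common separation time. If separations depend on the pair of vehicles, as \cite{GWB} allows, our schedules remain feasible with the largest separation as the time unit. They need not be nearly optimal in that case. As in \cite{GWB}, vehicles may overtake on links, and acceleration is not limited. Finally, Theorem~\ref{thm:online} uses advance notice, and we do not know the least notice that suffices.

\section{Conclusion}
For VSP with simple routes and a common separation time, slack $\sigma\ge1$ costs a fraction $\Theta(\sigma^{-2})$ of the capacity in the worst case. Equivalently, as $\eta\to0$, running every network at a fraction $1-\eta$ of its capacity takes slack $\Theta(\eta^{-1/2})$. The upper bound is constructive. A loss of the same order is NP-hard to avoid even on instances that can run at full capacity.

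\end{document}
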